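# The Statistical Cost of Exact Hypergradients in Meta Label Correction with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta label correction repairs a large noisy dataset with the help of $m$ clean examples by solving a bilevel problem. The hypergradient is often truncated to one inner step, which is usually seen as giving up accuracy for speed. We prove that, with Gaussian inputs, truncation can be the reason the method works.

First, we study halfspace classification in $d$ dimensions, where the noisy labels come from a wrong halfspace and the noise rate is $\nu\le1/2$. Every method that uses only the exact bilevel problem has expected error at least $\nu-3\sqrt{m/d}$, and at least a constant times $\min\{\nu,d/m\}$. This holds for every covariance, loss and outer algorithm, and for every network with a dense, unpenalized first layer. On an explicit family of these problems, one-step correction of logistic regression reaches any target error with $m$ independent of $d$, given enough noisy data.

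Second, we study linear regression with freely adjustable labels, unlimited noisy data and a tuned decay on the corrections. Here fewer inner steps are never worse than more, up to universal constant factors in the risk and in $m$. This holds for every covariance, noise pattern and weight decay.

## I. Introduction

Large training sets are often labeled cheaply, and the errors that result can be systematic. A common remedy is to verify a few examples and use them to guide training on the rest. Some methods use the clean examples to reweight the noisy ones [1], [2]. Meta Label Correction (MLC) [3] uses them to change the labels. Both approaches lead to a bilevel problem, in which the lower level trains the main model and the upper level evaluates it on the clean set.

The gradient of this problem, called the hypergradient, involves an inverse Hessian. Practical methods replace it with a few inner gradient steps. Optimization theory treats the difference as an error that more steps would remove.

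Nguyen and Ta [4] report the opposite trend. Their EBOMLC method reaches higher test accuracy with one inner step than with two or five. Their theorems concern stationarity of the loss on the clean training examples and do not explain this observation. It suggests a more basic question: if computation were free, should the bilevel problem be solved exactly?

In this work, we show that the answer can be no, by a margin that grows with the dimension. All results assume Gaussian inputs.

1. **Exact methods cannot combine the two datasets (Theorem 1).** Let the clean and noisy labels come from two different halfspaces, and let the network have a dense, unpenalized first layer. No method built on the exact bilevel problem removes a constant fraction of the label errors at a fixed noise rate unless $m=\Omega(d)$. When noisy data are plentiful, discarding one of the two datasets is within a constant factor of the best such method.
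2. **One inner step can combine them (Theorem 2).** In the same data model, one-step correction of logistic regression needs a number of clean labels governed by the Euclidean size of the annotator's bias. On an explicit family this number is independent of $d$, although neither dataset suffices alone.
3. **In linear regression, fewer steps are never much worse (Theorem 3).** With free labels, unlimited noisy data and tuned label decay, this holds on every instance, up to universal constants. The number of clean labels needed before any substantial correction occurs is an effective dimension that grows with the number of steps.
4. **In linear regression, weight decay does not remove the obstacle (Theorem 4).** With linear Gaussian noisy labels, any outer algorithm that sees only the exact hyper-objective and the labels needs about as many clean examples as the model has active directions. Otherwise it gains little over rescaling the noisy labels.

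## II. Related Works

Learning sample weights or labels from a clean set is studied in [1]–[3], and data cleaning is a standard application of bilevel optimization [5]. One-step hypergradients appear in [6], and longer truncations in [7], [8]. Value-function methods [4], [9] use a few inner steps without second derivatives. Ji et al. [10] show that differentiating through a constant number of steps can leave a nonvanishing optimization error. Recent work continues to seek better curvature approximations [11].

The closest work is that of Vicol et al. [12]. For overparameterized bilevel problems, they show that the hypergradient approximation affects which solution is selected. They do not bound the number of clean labels. Bao et al. [13] give stability upper bounds that grow with the number of steps, and Zhou et al. [14] study a bias–variance decomposition for bilevel generalization. Ivanova and Ablin [15] exhibit poor solutions in bilevel reweighting. Zhang et al. [16] prove that one-step reweighting filters noise in wide networks whose kernel separates the classes by sign. To our knowledge, no earlier work proves a clean-label lower bound for all exact methods, or orders the truncation levels by risk on every instance.

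Several of our tools come from single-level learning. Lower bounds by invariance go back at least to Ng [17]. Wadia et al. [18] observe that whitening and second-order optimization hide information from networks with a dense first layer. We apply their observation to the whole bilevel problem. Amari et al. [19] show that preconditioning can help or hurt in ridgeless regression. The rate $d/m$ for halfspaces is classical [20], [21].

Two-sided bounds for ridge regression are given in [22], and the trace bound in our Lemma 2 appears in [23]. We use an exchange argument to obtain a lower bound with no condition on the spectrum or the positive penalty. Comparing methods instance by instance, with a factor of slack in the sample size, follows [24].

## III. Background

### A. Learning with Noisy Labels

The noisy set has inputs $x_1,\dots,x_N\in\mathbb R^d$, stacked in a matrix $X$, and labels $\tilde y$. The clean set has $m\ge1$ independent inputs $x^c_j$, stacked in $X^c$, and labels $y^c$.

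We write $\Sigma$ for the input covariance, $\sigma_1\ge\dots\ge\sigma_d$ for its eigenvalues, and $\|w\|_\Sigma^2=w^\top\Sigma w$. Unmarked norms are Euclidean or operator norms. The letter $C$ denotes universal constants.

### B. Meta Label Correction

Let $G(w,\alpha)$ be the loss of the main model $w$ on the noisy set, with labels determined by the meta parameters $\alpha$. Let $F(w)$ be its loss on the clean set. The bilevel problem is

$$\min_\alpha F(w^*(\alpha))\quad\text{s.t.}\quad w^*(\alpha)\in\arg\min_w G(w,\alpha).\tag{1}$$

We call $\alpha\mapsto F(w^*(\alpha))$ the hyper-objective. The parameters $\alpha$ may be soft labels, sample weights, or the weights of a meta model that reads the noisy label and the hidden features of the main model.

### C. Exact and Truncated Hypergradients

Suppose that $H=\nabla^2_wG(w^*,\alpha)$ is positive definite. Differentiating through $k$ gradient steps of size $\eta$, started at $w^*$, gives

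$$h_k=-\nabla_\alpha\nabla_wG\;P_k\,\nabla F(w^*),\qquad P_k=\eta\sum_{j=0}^{k-1}(I-\eta H)^j.\tag{2}$$

The exact hypergradient is $h_\infty$, with $P_\infty=H^{-1}$.

The same direction arises from the value gap $G(w,\alpha)-G(w_{(k)},\alpha)$ of [4], [9], where $w_{(k)}$ is the result of $k$ inner steps from $w$. For quadratic $G$, its $\alpha$-gradient with $w_{(k)}$ held fixed is $\nabla_\alpha\nabla_wG\,P_k\nabla_wG$. Wherever $\nabla F+\kappa\nabla_wG=0$, multiplying this by $\kappa$ gives (2), with $\nabla F$ evaluated at $w$.

## IV. Motivation

Consider a network $x\mapsto\psi(Wx)$ whose first layer $W$ is dense and unpenalized. The head $\psi$ is arbitrary and may be regularized. Let $\bar X$ stack all $N+m$ inputs, assume that it has rank $d$, and let $\mathcal V\subseteq\mathbb R^{N+m}$ be its column space.

The substitution $U=\bar XW^\top$ is a bijection between first layers and matrices with columns in $\mathcal V$. Every output and hidden feature on the data is a function of $U$ and $\psi$. In these variables, problem (1) depends on the data only through $(\mathcal V,\tilde y,y^c)$. So do its solution sets, its value function, its penalty reformulations, and its hyper-objective with all derivatives.

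**Definition 1.** An *exact method* is a measurable, possibly randomized map from $(\mathcal V,\tilde y,y^c)$ to corrected labels in $\{\pm1\}^N$, a matrix $U$ with columns in $\mathcal V$, and a head $\psi$. Its classifier is $x\mapsto\psi(Wx)$, where $\bar XW^\top=U$.

The definition places no limit on computation. It includes global solution of (1), exact hypergradients with any outer optimizer and stopping rule, and undamped influence functions. The map may even be designed with knowledge of the data distribution. It excludes use of the Euclidean geometry of $W$, such as breaking ties between minimizers by gradient descent.

The space $\mathcal V$ is unchanged by invertible linear maps of the inputs. An exact method therefore cannot tell a high-variance direction from a low-variance one. For a linear model, the exact hypergradient compares a noisy and a clean example through $x^\top H^{-1}x^c$, whereas $h_1$ uses $x^\top x^c$. The one-step direction thus contains information that is absent from the entire hyper-objective. Our theorems measure its value.

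## V. Method

### A. One-Step Correction for Classification

We use logistic regression with one soft label $g_i=(1+e^{-\alpha_i})^{-1}$ per noisy example:

$$G(w,\alpha)=\frac1N\sum_i\Big[\log\big(1+e^{\langle w,x_i\rangle}\big)-g_i\langle w,x_i\rangle\Big].$$

The loss on clean example $t$ is $\ell_t(w)=\log(1+e^{-y^c_t\langle w,x^c_t\rangle})$. Its one-step hypergradient with respect to $g$ is $(\eta/N)X\nabla\ell_t$. We apply this by exponentiated gradient, which keeps the labels in $(0,1)$.

> **Algorithm 1.** Input: $\epsilon\in(0,1]$ and a step size $\gamma$.
> 1. Compute $\hat u=\sqrt{\pi/2}\,(X^\top X)^{-1}X^\top\tilde y$ and set $\alpha^1=X\hat u/\epsilon$.
> 2. For $t=1,\dots,m$, train $w^t=w^*(\alpha^t)$ and set $\alpha^{t+1}=\alpha^t-\gamma X\nabla\ell_t(w^t)$.
> 3. With $\bar\alpha=\frac1m\sum_{t=1}^m\alpha^t$, return the labels $\operatorname{sign}(\bar\alpha)$ and the model $w^*(\bar\alpha)$.

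Replacing $X\nabla\ell_t$ by $XH^{-1}\nabla\ell_t$ turns Algorithm 1 into an exact method.

### B. $k$-Step Correction for Regression

To compare all values of $k$, we use the square loss and an unlimited noisy set. The label at $x$ is corrected by a free function $\delta(x)$:

$$G(w,\delta)=\tfrac12\mathbb E\big(\langle w,x\rangle-\tilde y-\delta(x)\big)^2+\tfrac\lambda2\|w\|^2,\qquad F(w)=\tfrac12\|X^cw-y^c\|^2.$$

Here $\lambda\ge0$, $H=\Sigma+\lambda I$ and $0<\eta\le1/\|H\|$. In $L^2$, the direction (2) is $h_k(x)=\langle x,P_k\nabla F(w^*(\delta))\rangle$. Starting from $\delta=0$, we iterate

$$\delta\leftarrow\delta-\gamma(h_k+\tau\delta),\tag{3}$$

where $\tau>0$ is the *label decay*. For small $\gamma$, the model $w^*(\delta)$ converges to a limit $w_{k,\tau}$ (Appendix D).

### C. Theoretical Analysis

**Assumption 1 (Gaussian inputs).** All inputs are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$.

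**Assumption 2 (Biased annotator).** The clean label is $\operatorname{sign}\langle v,x\rangle$ and the noisy label is $\operatorname{sign}\langle u,x\rangle$, where $\|u\|_\Sigma=\|v\|_\Sigma=1$. They differ with probability $\nu\in(0,1/2]$.

Let $\operatorname{err}$ denote the test error with respect to the clean label.

**Theorem 1.** *Under Assumptions 1 and 2, let $N\ge d\ge3$. For every $\Sigma,u,v$ and every exact method,*

$$\mathbb E\operatorname{err}\ge\nu-3\sqrt{\frac md}\qquad\text{and}\qquad\mathbb E\operatorname{err}\ge\min\Big\{\frac\nu9,\frac{d-2}{400m}\Big\}.\tag{4}$$

*Both bounds also hold for the expected fraction of wrong corrected labels.*

The theorem applies to each instance, however large $N$ is. Least squares on the noisy set alone has error tending to $\nu$ as $N$ grows. Any homogeneous halfspace consistent with the clean set alone has expected error $O(d/m)$ [21]. Thus the second bound is tight up to a constant when $N$ is large, and it is attained by ignoring one of the datasets.

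**Theorem 2.** *Under Assumptions 1 and 2, let $d\ge3$, $N\ge16d$ and $\rho^2=\|u-v\|^2\operatorname{tr}\Sigma$. Algorithm 1 with $\gamma=\epsilon/\operatorname{tr}\Sigma$ satisfies*

$$\mathbb E\operatorname{err}\le C\Big(\epsilon+\frac d{\epsilon N}+\frac{\rho^2}{\epsilon^3m}\Big).$$

*The same bound holds for the expected fraction of wrong corrected labels.*

The dimension is now charged to the noisy set, and the clean set pays only for the annotator's bias. Section VI-A gives instances with $\rho^2\le4$ in every dimension $d\ge3$.

A separation leaves open whether more inner steps are much better on other instances. In regression we can rule this out.

**Assumption 3 (Linear clean labels).** The clean label is $\langle v,x\rangle+\varepsilon$, where $\varepsilon$ is independent noise with mean zero and variance $s^2$.

Let $w_0=w^*(0)$ be the model trained on uncorrected labels, and let $R_0=\|w_0-v\|_\Sigma^2$ be its excess risk. Define

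$$R_k(m)=\inf_{\tau>0}\mathbb E\|w_{k,\tau}-v\|^2_\Sigma,\qquad\Gamma_k=\Sigma^2H^{-1}P_k,\qquad d_k=\frac{\operatorname{tr}\Gamma_k}{\|\Gamma_k\|}.$$

**Theorem 3.** *Under Assumptions 1 and 3, consider iteration (3) with any square-integrable noisy label and any $\lambda\ge0$.*

*(a) For all $1\le k'\le k\le\infty$ and all $m$,*
$$R_{k'}(128m)\le2048\,R_k(m).$$

*(b) For all $k$ and $m$, $\;R_k(m)\ge(1-m/d_k)_+^2\,R_0$.*

*(c) If $v-w_0$ is a leading eigenvector of $\Sigma$, $T\ge1$ and $m\ge64Td_k$, then*
$$R_k(m)\le512R_0/T^2+8s^2Td_k/m.$$

Part (a) says that one inner step is, up to constants, the best choice on every instance. In the setting of (c) with $s^2\le R_0$, parts (b) and (c) show that halving the risk takes $\Theta(d_k)$ clean labels. Without weight decay, $d_1=\operatorname{tr}\Sigma/\|\Sigma\|$ and $d_\infty=d$.

Weight decay breaks the invariance behind Theorem 1. One might hope that an outer algorithm other than (3) could exploit this. For a finite noisy set and the square loss, labels $g\in\mathbb R^N$ give the model $Kg$, where

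$$K=(X^\top X+N\lambda I)^{-1}X^\top.$$

For any upper loss on the clean predictions, the hyper-objective is determined by $M=X^cK$ and $y^c$. Put $\hat\Sigma=X^\top X/N$ and

$$\mathcal E=\{\tfrac14\Sigma\preceq\hat\Sigma\preceq\tfrac94\Sigma\}.$$

The singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [25]. Hence $\Pr(\mathcal E^c)\le2e^{-N/32}$ when $N\ge16d$.

**Theorem 4.** *Under Assumptions 1 and 3, let $N\ge16d$ and $\tilde y=Xu+\xi$, where $u$ is arbitrary and $\xi\sim N(0,\tilde s^2I)$ is independent noise. Suppose that $r\ge1$ eigenvalues of $\Sigma$ are at least $\lambda$. For every randomized rule that computes labels $g$ from $(M,\tilde y,y^c)$,*

$$\mathbb E\big[\|Kg-v\|_\Sigma^2\,\big|\,\mathcal E\big]\ge\Big(1-\frac{Cm}r\Big)\,\mathbb E\Big[\min_{a\in\mathbb R}\|aK\tilde y-v\|_\Sigma^2\,\Big|\,\mathcal E\Big].$$

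## VI. Analysis

### A. An Annotator Misled by One Feature

Let $\Sigma=\operatorname{diag}(1,1/d,\dots,1/d)$ and $\phi=\pi\nu/2$. For a unit vector $\omega\perp e_1$, set

$$\Sigma^{1/2}v=\omega\cos\phi+e_1\sin\phi,\qquad\Sigma^{1/2}u=\omega\cos\phi-e_1\sin\phi.$$

The annotator reads the many weak features correctly and gets the sign of the strong feature wrong. The noise rate is $\nu$, and $\rho^2\le8\sin^2\phi\le4$. Take $m=\lceil\epsilon^{-4}\rceil$ and $N\ge16d/\epsilon^2$.

| Method | Expected test error |
|---|---|
| The annotator's classifier | $\nu$ |
| Any learner using only the clean set, for uniformly random $\omega$ | at least $\frac14-3\sqrt{m/d}$ |
| Any exact method using both sets | at least $\nu-3\sqrt{m/d}$ |
| Algorithm 1 | at most $C\epsilon$ |

The second row is Lemma 1 with $e_1$ in the role of $u$. As $d$ grows with $\epsilon$ fixed, no exact method improves on the annotator, while Algorithm 1 keeps its guarantee with the same number of clean labels.

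### B. Power-Law Spectra

In regression, let $\sigma_i=i^{-a}$ for a fixed $a>1$, and take $\lambda=0$ and $\eta=1$. The eigenvalues of $\Gamma_k$ have order $\min\{1,ki^{-a}\}$. Thus $d_k$ has order $\min\{d,k^{1/a}\}$, and the clean-label threshold grows polynomially with the number of inner steps until it reaches $d$.

For $k=1$, Lemma 4 with $T=m^{a/(a+1)}$ gives

$$R_1(m)=O\big((\|v-w_0\|^2+s^2)\,m^{-a/(a+1)}\big)$$

uniformly in $d$. In contrast, $R_\infty(m)\ge R_0/4$ for all $m\le d/2$.

### C. Limitations

The proofs use Gaussian inputs. Theorem 1 does not cover convolutional first layers, externally pretrained features, or meta models that read the raw input. It concerns systematic annotator bias. It says nothing about class-conditional noise, where an exact method with few meta parameters can succeed.

Both algorithms retrain the main model between label updates, so $k$ counts only the steps through which one differentiates. With its warm start, Algorithm 1 produces the same models as stochastic fine-tuning. Theorem 2 shows that one-step correction keeps a benefit that exact methods lose. It does not show an advantage over fine-tuning.

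Theorem 3 uses free labels and optimally tuned label decay. It does not cover early stopping or parametric meta models, and its constants are not optimized. We do not analyze the mixture loss or barrier of EBOMLC, and we do not claim that this mechanism accounts for the experiments in [4].

## VII. Conclusion

For the Gaussian problems studied here, truncating the hypergradient supplies information about the inputs that the exact bilevel problem lacks. In halfspace classification with a biased annotator, this information can reduce the number of clean labels from order $d$ to a constant. In linear regression with free labels, unlimited noisy data and tuned decay, additional inner steps never help by more than constant factors. Extending the latter comparison to early stopping and to networks that learn features remains open.

## Appendix

Section A contains four lemmas. Sections B–E prove the theorems. Logarithms are natural.

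### A. Lemmas

**Lemma 1.** *Let $d\ge3$, $\nu\in(0,1/2]$ and $\theta=\pi\nu$. Fix a unit vector $u$, draw $\omega$ uniformly from the unit sphere of $u^\perp$, and put $v=u\cos\theta+\omega\sin\theta$. A randomized learner knows $u$ and $\theta$, and sees $m$ standard Gaussian inputs labeled by $\operatorname{sign}\langle v,\cdot\rangle$. Its expected error satisfies (4).*

*Proof.* Under a standard Gaussian, two homogeneous halfspaces disagree with probability equal to their angle divided by $\pi$.

*First bound.* Let $n=d-1$, and take an independent $J\ge0$ with $nJ^2\sim\chi_n^2$. Then $J\omega$ is $N(0,I/n)$ on $u^\perp$. Put $v'=u\cos\theta+J\omega\sin\theta$. The angle between $v$ and $v'$ is at most $\pi/2$, and its sine is at most $|J-1|$. Their expected disagreement is therefore at most

$$\tfrac12\mathbb E|J^2-1|\le\tfrac12\sqrt{2/n}.\tag{5}$$

Take a uniformly random orthonormal basis $f_1,\dots,f_n$ of $u^\perp$, and independent $a_j\sim N(0,1)$ and $r_j\sim\chi_n$. Each point $a_ju+r_jf_j$ is a standard Gaussian test input. Let $y'_j$ be its label under $v'$.

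Let $\mathcal W$ consist of these points, the clean inputs and the learner's randomness. Given $\mathcal W$, the labels $y_j'$ are independent, because they depend on orthogonal coordinates of $J\omega$. Hence

$$\sum_{j=1}^nI(y'_j;y^c\mid\mathcal W)\le I(y';y^c\mid\mathcal W)\le m\log2.$$

The best prediction of $y_j'$ from $\mathcal W$ alone is $\operatorname{sign}a_j$. By (5), its error is at least $\nu-\frac12\sqrt{2/n}$. By Pinsker's and Jensen's inequalities, seeing $y^c$ lowers the error by at most $\sqrt{m\log2/(2n)}$ on average over $j$. Applying (5) once more,

$$\mathbb E\operatorname{err}\ge\nu-\sqrt{2/n}-\sqrt{m\log2/(2n)}\ge\nu-3\sqrt{m/d}.$$

*Second bound.* Now let $n=d-2$ and $\theta'=\min\{\theta,\pi/4,n/(28m)\}$. Generate $\omega$ as $\omega_0\cos\varphi+\omega_1\sin\varphi$, where $(\omega_0,\omega_1)$ is a uniform orthonormal pair in $u^\perp$ and $\sin\theta\sin\varphi=\sin\theta'$. Reveal $\omega_0$ to the learner and condition on it. Then

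$$v=u'\cos\theta'+\omega_1\sin\theta',$$

where $u'$ is a known unit vector and $\omega_1$ is uniform on the sphere of a known $n$-dimensional subspace orthogonal to $u'$.

For an input $z$, let $a=\langle u',z\rangle$, let $z_\perp$ be its component in that subspace, and put $b=\|z_\perp\|\tan\theta'/\sqrt n$. By Chebyshev's inequality, its label differs from $\operatorname{sign}a$ with conditional probability $p\le\min\{1,b^2/a^2\}$. The binary entropy of $p$ is at most $p\log(e/p)\le2p^{3/4}$. Since $a$ is standard normal and independent of $b$, the expected entropy is at most

$$2\sqrt{2/\pi}\cdot3\,\mathbb Eb\le7\theta'.$$

The data therefore carry at most $7m\theta'\le n/4$ nats about $\omega_1$.

The uniform law on the sphere satisfies $\mathbb Ee^{\langle t,\omega_1\rangle}\le e^{\|t\|^2/(2n)}$. Let $\bar\omega$ be the posterior mean. The variational formula for relative entropy, with $t=n\bar\omega$, gives

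$$\tfrac n2\|\bar\omega\|^2\le\operatorname{KL}(\text{posterior}\,\|\,\text{prior}).$$

Thus $\mathbb E\|\bar\omega\|^2\le1/2$.

Let $\omega_1'$ be an independent draw from the posterior. Then $\mathbb E\|\omega_1-\omega_1'\|^2\ge1$. As this distance is at most 2, its expectation is at least $1/2$. The learner has the same expected error against both draws, and the two errors sum to at least their disagreement. An angle is at least its chord, so

$$2\,\mathbb E\operatorname{err}\ge\frac{\sin\theta'}\pi\,\mathbb E\|\omega_1-\omega_1'\|\ge\frac{\sin\theta'}{2\pi}.$$

Since $\theta'\le\pi/4$, this gives $\mathbb E\operatorname{err}\ge\theta'/14$. The claim follows from $\min\{\theta,\pi/4\}\ge\pi\nu/2$. ∎

For the remaining lemmas, let $Z$ be a standard Gaussian $m\times d$ matrix with columns $z_i$. Let $\Gamma=\operatorname{diag}(c_1,\dots,c_d)\succ0$, $\tau>0$ and $\beta\in\mathbb R^d$. Define

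$$A=\tau I+Z\Gamma Z^\top,\qquad S=\Gamma Z^\top A^{-1},$$

$$\mathcal R(\Gamma,\tau,m)=\mathbb E\|(I-SZ)\beta\|^2+s^2\,\mathbb E\|S\|_F^2.$$

For a positive vector $t$, put

$$B(t)=\sum_i\beta_i^2\min\{1,t_i^{-2}\},\qquad V(t)=\sum_i\min\{1,t_i^2\}.$$

Changing the sign of a column of $Z$ conjugates $SZ$ by a diagonal sign matrix. Hence $\mathbb E[SZ]$ and $\mathbb E[(I-SZ)^\top(I-SZ)]$ are diagonal. Write $\mathbb E[SZ]=\operatorname{diag}(L_1,\dots,L_d)$.

**Lemma 2.** *We have $0<L_i<1$ and $\sum_iL_i\le m$. If $c_i\ge c_j$, then*

$$L_i\ge L_j,\qquad L_i/c_i\le L_j/c_j,\qquad c_i(1-L_i)\ge c_j(1-L_j).\tag{6}$$

*In particular, $\max_iL_i\le m\|\Gamma\|/\operatorname{tr}\Gamma$.*

*Proof.* The diagonal entries $l_i=c_iz_i^\top A^{-1}z_i$ of $SZ$ lie in $(0,1)$ almost surely. Their sum is $\operatorname{tr}(I-\tau A^{-1})\le m$.

Fix $i\ne j$, and let $A_0$ be $A$ with the terms of columns $i$ and $j$ removed. Put

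$$p=z_i^\top A_0^{-1}z_i,\qquad q=z_j^\top A_0^{-1}z_j,\qquad e=pq-(z_i^\top A_0^{-1}z_j)^2\ge0.$$

With $\Delta=1+c_ip+c_jq+c_ic_je$, the Woodbury identity gives

$$l_i=\frac{c_i(p+c_je)}\Delta,\quad1-l_i=\frac{1+c_jq}\Delta,\quad l_j=\frac{c_j(q+c_ie)}\Delta,\quad1-l_j=\frac{1+c_ip}\Delta.$$

Swapping $z_i$ and $z_j$ preserves the law of $Z$, exchanges $p$ and $q$, and fixes $e$. Mark the swapped quantities with a prime. Then

$$\frac{l_i}{1-l_i}=\frac{c_ip+c_ic_je}{1+c_jq}\ge\frac{c_jp+c_ic_je}{1+c_iq}=\frac{l_j'}{1-l_j'},$$

which proves $L_i\ge L_j$. Since $\Delta'-\Delta=(c_i-c_j)(q-p)$, we also have

$$\mathbb E\frac{q-p}\Delta=\frac{c_i-c_j}2\,\mathbb E\frac{(q-p)^2}{\Delta\Delta'}\ge0.$$

The other two inequalities in (6) follow by taking expectations in

$$\frac{l_j}{c_j}-\frac{l_i}{c_i}=\frac{q-p+(c_i-c_j)e}\Delta,\qquad c_i(1-l_i)-c_j(1-l_j)=\frac{c_i-c_j+c_ic_j(q-p)}\Delta.$$

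Finally, if $c_i$ is largest, then $L_i$ is largest and $m\ge\sum_jL_j\ge(L_i/c_i)\sum_jc_j$. ∎

**Lemma 3.** *There is $T>0$ such that $t=Tc$ satisfies*

$$\sum_i\min\{1,t_i\}\le2m,\qquad\mathcal R(\Gamma,\tau,m)\ge\tfrac14\big(B(t)+s^2V(t)/m\big).$$

*Proof.* Put $T_i=L_i/(c_i(1-L_i))$, so that $L_i=T_ic_i/(1+T_ic_i)$. By (6), $L_i$ is nondecreasing in $c_i$ and $T_i$ is nonincreasing in $c_i$. We can therefore choose $T>0$ with $T_i\le T$ whenever $L_i\ge1/2$, and $T_i\ge T$ whenever $L_i<1/2$.

In the first case, $1-L_i\ge1/(1+t_i)$. In the second, $L_i\ge t_i/(1+t_i)$. In both cases,

$$L_i\ge\tfrac12\min\{1,t_i\},\qquad1-L_i\ge\tfrac12\min\{1,t_i^{-1}\}.\tag{7}$$

The first claim now follows from $\sum_iL_i\le m$.

By Jensen's inequality, $\mathbb E\|(I-SZ)\beta\|^2\ge\sum_i\beta_i^2(1-L_i)^2$. If $S_i$ is row $i$ of $S$, then Cauchy–Schwarz gives $L_i^2=(\mathbb E\langle S_i,z_i\rangle)^2\le m\,\mathbb E\|S_i\|^2$. Substituting (7) proves the second claim. ∎

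**Lemma 4.** *Let $m\ge64$ and $t=Tc$, and suppose that $\sum_i\min\{1,t_i\}\le m/2$. Then*

$$\mathcal R(\Gamma,m/T,m)\le512B(t)+8s^2V(t)/m.$$

*Proof.* Scaling $\Gamma$ and $\tau$ together leaves $S$ unchanged, so take $\Gamma=\operatorname{diag}(t)$ and $\tau=m$. Let $A_{-i}$ and $S_{-i}$ be the matrices obtained by deleting column $i$ of $Z$. Put $q_i=z_i^\top A_{-i}^{-1}z_i$. Since $q_i\le\|z_i\|^2/m$, we have $\|q_i\|_{L^2}\le2$.

Let $\Pi$ project onto the orthogonal complement of the columns $z_j$ with $j\ne i$ and $t_j>1$. Its rank $n$ is at least $m/2$. For $f=\Pi z_i/\|\Pi z_i\|$, Cauchy–Schwarz gives

$$\frac1{q_i}\le\frac{f^\top A_{-i}f}{\langle f,z_i\rangle^2}=\frac{m+\sum_{j\ne i,\ t_j\le1}t_j\langle f,z_j\rangle^2}{\|\Pi z_i\|^2}.$$

Given $\Pi$ and $z_i$, the numerator has $L^4$ norm at most $m+105^{1/4}m/2\le3m$. The denominator is $\chi^2_n$, and its reciprocal has $L^4$ norm at most $1/(n-8)\le8/(3m)$. Hence $\|1/q_i\|_{L^4}\le8$.

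By the Sherman–Morrison formula, $S_i=t_iz_i^\top A_{-i}^{-1}/(1+t_iq_i)$. Since $A_{-i}\succeq mI$,

$$\|S_i\|^2\le\frac{t_i^2q_i}{m(1+t_iq_i)^2}\le\frac1m\min\{t_i^2q_i,\,1/q_i\}.$$

Minkowski's inequality yields

$$\big\|\,\|S\|_F^2\,\big\|_{L^2}\le8V(t)/m\le4.\tag{8}$$

This bounds the noise term of $\mathcal R$. The same argument shows that (8) holds for $S_{-i}$.

For the other term, Sherman–Morrison gives

$$\|(I-SZ)e_i\|^2=\frac{1+\|S_{-i}z_i\|^2}{(1+t_iq_i)^2}.$$

As $z_i$ is independent of $S_{-i}$, the numerator has $L^2$ norm at most $1+4\sqrt3<8$. The factor $(1+t_iq_i)^{-2}$ has $L^2$ norm at most $64\min\{1,t_i^{-2}\}$. By Cauchy–Schwarz, the expectation is at most $512\min\{1,t_i^{-2}\}$. Cross terms vanish by the sign symmetry, so summing with weights $\beta_i^2$ completes the proof. ∎

### B. Proof of Theorem 1

For an invertible matrix $E$, replace every input $x$ by $Ex$ and keep its label. The triple $(\mathcal V,\tilde y,y^c)$ is unchanged, and so is the output of the method. The first layer becomes $WE^{-1}$, so its prediction at $Ex$ equals the original prediction at $x$.

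Take $E=O\Sigma^{-1/2}$, where $O$ is orthogonal and fixes $\Sigma^{1/2}u$. The expected error on the instance $(\Sigma,u,v)$ then equals that on $(I,\Sigma^{1/2}u,O\Sigma^{1/2}v)$.

Average over a uniformly random $O$ of this kind. The target now has the distribution in Lemma 1. The noisy set is independent of this target, so it can be treated as part of the learner's randomness. Lemma 1 gives (4).

For corrected label $i$, fix the other data and consider the classifier that maps $z$ to the label returned when the $i$th noisy example has input $z$ and the corresponding noisy label. Its expected error is the probability that corrected label $i$ is wrong. Lemma 1 applies to it as well. ∎

### C. Proof of Theorem 2

The loss $G$ is strictly convex in $w$, and $\nabla_wG(w,\alpha)=0$ when $\alpha=Xw$. Hence $w^*(Xw)=w$. By induction,

$$w^1=\hat u/\epsilon,\qquad w^{t+1}=w^t-\gamma\nabla\ell_t(w^t),$$

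and the output is $\bar w=\frac1m\sum_{t=1}^mw^t$.

Condition on the noisy set. Let $\mathcal L$ be the population logistic loss for clean labels, and put $w^\circ=(v+\hat u-u)/\epsilon$. Convexity and $\|\nabla\ell_t\|\le\|x_t^c\|$ give

$$\|w^{t+1}-w^\circ\|^2\le\|w^t-w^\circ\|^2-2\gamma\big(\ell_t(w^t)-\ell_t(w^\circ)\big)+\gamma^2\|x^c_t\|^2.$$

Take expectations, sum over $t$, and use $\|w^1-w^\circ\|=\|u-v\|/\epsilon$. Jensen's inequality then gives

$$\mathbb E\,\mathcal L(\bar w)\le\mathcal L(w^\circ)+\frac{\rho^2}{2\epsilon^3m}+\frac\epsilon2.\tag{9}$$

To bound $\mathcal L(w^\circ)$, put $\zeta=\|\hat u-u\|_\Sigma$, $a=\langle v,x\rangle$ and $b=\langle\hat u-u,x\rangle$. If $|b|\le|a|/2$, the loss is at most $e^{-|a|/(2\epsilon)}$, whose expectation is at most $2\epsilon$. Otherwise the loss is at most $1+|b|/\epsilon$.

Use polar coordinates $(\varrho,\varphi)$ for the whitened input in a plane containing $\Sigma^{1/2}v$ and $\Sigma^{1/2}(\hat u-u)$. Then $a=\varrho\cos\varphi$ and $|b|\le\zeta\varrho$. The second case implies $|\cos\varphi|<2\zeta$. This event is independent of $\varrho$ and has probability at most $2\zeta$. Since $\mathbb E\varrho=\sqrt{\pi/2}$,

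$$\mathcal L(w^\circ)\le2\epsilon+2\zeta+3\zeta^2/\epsilon\le3\epsilon+4\zeta^2/\epsilon.\tag{10}$$

Next, let $\bar x_i=\Sigma^{-1/2}x_i$ and $r_i=\sqrt{\pi/2}\,\tilde y_i-\langle u,x_i\rangle$. Then $\mathbb E[\bar x_ir_i]=0$, and Cauchy–Schwarz gives $\mathbb E\|\bar x_ir_i\|^2\le Cd$. On $\mathcal E$, the normal equations give $\zeta\le4\|N^{-1}\sum_i\bar x_ir_i\|$. Thus $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le Cd/N$.

On $\mathcal E$, combine (9), (10) and $\operatorname{err}\le\mathcal L/\log2$. The complement contributes at most $2e^{-N/32}\le64/N$. This proves the bound on the test error.

Finally, $\bar\alpha=X\bar w$, so the fraction of wrong corrected labels is the empirical error of a halfspace on the noisy inputs. By the VC uniform convergence bound, its expectation exceeds the expected test error by at most $C\sqrt{d/N}\le C(\epsilon+d/(\epsilon N))$. ∎

### D. Proof of Theorem 3

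*Reduction.* Work in an eigenbasis of $\Sigma$. We have $w^*(\delta)=w_0+H^{-1}\mathbb E[x\,\delta(x)]$. Put

$$b=\Sigma^{1/2}(w^*(\delta)-w_0),\qquad\beta=\Sigma^{1/2}(v-w_0),\qquad Z=X^c\Sigma^{-1/2}.$$

Iteration (3) becomes

$$b\leftarrow b-\gamma\big(\Gamma_kZ^\top(Zb-Z\beta-\varepsilon)+\tau b\big).$$

The matrix $\Gamma_kZ^\top Z+\tau I$ is similar to a positive definite matrix. For small $\gamma$, the iteration therefore converges to $S(Z\beta+\varepsilon)$, with $\Gamma=\Gamma_k$. Consequently,

$$\mathbb E\|w_{k,\tau}-v\|_\Sigma^2=\mathcal R(\Gamma_k,\tau,m),\qquad R_0=\|\beta\|^2.$$

The eigenvalues of $\Gamma_k$ are

$$c_{k,i}=\frac{\sigma_i^2}{(\sigma_i+\lambda)^2}\Big(1-\big(1-\eta(\sigma_i+\lambda)\big)^k\Big)\in(0,1].$$

They are nondecreasing in $\sigma_i$. Put $a_i=\sigma_i^2/(\sigma_i+\lambda)$ and $\mu_k=\lambda+1/(\eta k)$. For $0<x\le1$,

$$\frac{kx}{1+kx}\le1-(1-x)^k\le\frac{2kx}{1+kx}.$$

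Hence $c_{k,i}$ lies between $a_i/(\sigma_i+\mu_k)$ and twice that value. Since $0\le\sigma_i-a_i\le\lambda\le\mu_k$, we obtain, also for $k=\infty$,

$$\frac12\,\frac{a_i}{a_i+\mu_k}\le c_{k,i}\le2\,\frac{a_i}{a_i+\mu_k}.\tag{11}$$

*Part (a).* Fix $\tau>0$, and take $T$ and $t=Tc_k$ from Lemma 3.

If $T\le1$, then $B(t)=R_0$, so $\mathcal R(\Gamma_k,\tau,m)\ge R_0/4$. Letting the decay tend to infinity shows that $R_{k'}(128m)\le R_0$, which is enough.

Suppose that $T>1$. We construct a positive multiple $t'$ of $c_{k'}$ such that, for all $i$,

$$t'_i\ge t_i,\qquad\min\{1,t_i'\}\le32\min\{1,t_i\}.\tag{12}$$

If $\mu_k=0$, then every $t_i$ equals $T$, and any sufficiently large multiple works. Otherwise set $t'=4T(\mu_{k'}/\mu_k)c_{k'}$. Since $\mu_{k'}\ge\mu_k$, (11) gives

$$t_i\le\frac{2Ta_i}{a_i+\mu_k}\le t_i'\le\frac{8Ta_i}{\mu_k}.$$

If $a_i\le\mu_k$, then $t_i\ge Ta_i/(4\mu_k)\ge t_i'/32$. If $a_i>\mu_k$, then $t_i\ge T/4>1/4$. This proves (12).

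It follows that $\sum_i\min\{1,t_i'\}\le64m$, $B(t')\le B(t)$ and $V(t')\le1024V(t)$. Lemma 4 with $128m$ examples gives

$$R_{k'}(128m)\le512B(t)+64s^2V(t)/m\le2048\,\mathcal R(\Gamma_k,\tau,m).$$

Taking the infimum over $\tau$ proves (a).

*Part (b).* Jensen's inequality gives $\mathcal R\ge\sum_i\beta_i^2(1-L_i)^2$. By Lemma 2, $L_i\le\min\{1,m/d_k\}$.

*Part (c).* Apply Lemma 4 with $t=Tc_k/\|\Gamma_k\|$. Here $B(t)=R_0/T^2$ and $V(t)\le\sum_i\min\{1,t_i\}\le Td_k$. ∎

### E. Proof of Theorem 4

Condition on $\mathcal E$ throughout.

*Reduction to a span.* Let $\Pi$ project $\mathbb R^N$ onto the span of $\tilde y$ and the rows of $M$, and let $O=2\Pi-I$. With the clean data fixed, consider the map $\Theta(X,\xi)=(OX,O\xi)$.

This map preserves the law of $(X,\xi)$. Indeed, that law is invariant under every fixed orthogonal matrix $U$, and

$$\Theta(UX,U\xi)=(UOX,UO\xi).$$

If $U$ is independent and uniformly distributed, then $UO$ is uniformly distributed given $(X,\xi)$. The left side then has the law of $\Theta(X,\xi)$, and the right side has the law of $(X,\xi)$.

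The map $\Theta$ leaves $(M,\tilde y,y^c)$ unchanged and replaces $K$ by $KO$. So $Kg$ and $KOg$ have the same expected risk. By convexity, their average $K\Pi g$ has no larger expected risk. It lies in the span of $K\tilde y$ and the $m$ vectors $KK^\top x_j^c$.

*Distance to the span.* Condition further on $(X,\xi)$. Let $Q$ project orthogonally to $\Sigma^{1/2}K\tilde y$, and put

$$Y=N\Sigma^{1/2}KK^\top\Sigma^{1/2},\qquad\beta=Q\Sigma^{1/2}v.$$

Then $\|\beta\|^2=\min_a\|aK\tilde y-v\|_\Sigma^2$. The risk of $K\Pi g$ is at least $\|\beta\|^2-\beta^\top P\beta$, where $P$ projects onto the span of the vectors $QY\Sigma^{-1/2}x_j^c$. These are independent Gaussians with covariance $\Gamma=QY^2Q$.

Put $n=\operatorname{tr}Y^2/\|Y\|^2$, and suppose first that $n\ge2$. Then $\operatorname{tr}\Gamma/\|\Gamma\|\ge n-1\ge n/2$. In an eigenbasis of the range of $\Gamma$, the projection $P$ has the law of

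$$\lim_{\tau\downarrow0}\Gamma^{1/2}Z^\top(Z\Gamma Z^\top+\tau I)^{-1}Z\Gamma^{1/2}.$$

For each $\tau$, this matrix has expectation $\operatorname{diag}(L_i)$. Lemma 2 and bounded convergence give $\mathbb EP\preceq(2m/n)I$. The conditional expected risk is therefore at least $(1-2m/n)\|\beta\|^2$. If $n<2$, this bound holds trivially.

*The effective dimension.* We have $NKK^\top=\hat\Sigma(\hat\Sigma+\lambda I)^{-2}$. On $\mathcal E$, the $i$th eigenvalue of $Y$ is therefore between $4/9$ and $4$ times $\hat\sigma_i^2/(\hat\sigma_i+\lambda)^2$, where $\hat\sigma_i$ is the $i$th eigenvalue of $\hat\Sigma$.

Also $\hat\sigma_r\ge\sigma_r/4\ge\lambda/4$. Thus $\|Y\|\le4$, and $Y$ has $r$ eigenvalues of size at least $4/225$. Hence $n\ge r/225^2$. Averaging over $(X,\xi)$ completes the proof. ∎
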